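# AdaGO Meets Policy Gradient: Optimal Adaptive Stepsizes for Softmax Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient is a basic method of reinforcement learning, but its learning rate is poorly understood even for $K$-armed bandits. Existing logarithmic regret bounds tune the rate to the unknown gap $\Delta$, and no constant rate works on all instances. We resolve this problem with a stepsize rule modelled on the AdaGO optimizer. The rule keeps the policy gradient direction, stores one extra scalar, and uses neither the gap nor the horizon $T$. For fixed $K$ and any initial logits, its regret is $\tilde O(T^{1-1/K})$ on every instance. When the best arm is unique, the regret is also $O(\Delta^{-1}\ln T)+\tilde O(\Delta^{-(K-1)})$, where the second term does not depend on $T$. We then show that every horizon-free stepsize rule, however adaptive, has worst-case regret $\tilde\Omega(T^{1-1/K})$. If the initial policy strongly favours one arm, this holds even for stepsizes that know the instance and the horizon. Both upper bounds are therefore optimal in $T$ and $\Delta$, up to logarithmic factors.

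## 1 Introduction

Policy gradient methods adjust the logits of a randomized policy by stochastic gradient ascent on the expected reward [2]. Their simplest instance is the gradient bandit algorithm [3]. The policy collects its own data, so a few unlucky updates can make the best action too rare to be rediscovered in reasonable time. The stepsize thus governs exploration as well as speed. Can it be chosen without knowing the instance, and how much can the best choice achieve?

There are $K\ge2$ arms with mean rewards $\mu_a$. Fix a best arm $\star$ and let $\Delta_a=\mu_\star-\mu_a$ and $\Delta=\min_{a\ne\star}\Delta_a$. Logits $\theta\in\mathbb R^K$ define a policy and its suboptimality,
$$
\pi_a(\theta)=\frac{e^{\theta_a}}{\sum_b e^{\theta_b}},\qquad r(\theta)=\sum_a\pi_a(\theta)\Delta_a .
$$
The regret of Algorithm 1 is $\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T r_t$, where $r_t=r(\theta_t)$.

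> **Algorithm 1: Gradient bandit**
>
> For $t=1,2,\dots$:
> 1. Set $\pi_t=\pi(\theta_t)$ and choose a stepsize $\eta_t\ge0$.
> 2. Draw $A_t\sim\pi_t$ and observe its reward $Y_t$.
> 3. Set $G_t=Y_t(e_{A_t}-\pi_t)$ and $\theta_{t+1}=\theta_t+\eta_tG_t$.

Baudry et al. [10] show that, already for two arms, a constant stepsize can incur polynomial regret once it exceeds a threshold of order $\Delta$. Lattimore [12] suggests that time-varying stepsizes could improve the known bounds, but observes that the right choice depends on quantities the learner cannot see.

Our starting point comes from matrix optimization. The AdaGO method of Zhang, Liu and Schaeffer [1] moves along a direction of unit norm. The length of the move is built from a clamped gradient norm, a scalar accumulator as in AdaGrad-Norm [15], and a floor. As a result, the sum of the squared lengths is controlled on every sample path. In [1], this budget bounds the smoothness error in a descent inequality. We use it to bound the total noise that enters the logits, which protects the best arm whatever the gap is.

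### 1.1 Related work

With exact gradients, softmax policy gradient converges at rate $O(1/t)$ [4], but can first spend a long time near a suboptimal arm [5, 17]. Normalizing exact gradients accelerates convergence [6], whereas normalizing sampled gradients can destroy it [7].

With sampled rewards, Mei et al. analyze small gap-dependent stepsizes [8] and prove almost sure convergence for every constant stepsize [9]. Baudry et al. [10] obtain logarithmic regret for two arms, and for $K$ arms with equal gaps, when the stepsize is $O(\Delta/K)$. Jia and Ouyang [13], working from a diffusion model, obtain logarithmic regret for sufficiently small constant stepsizes. Denisov and Walton [14] use state-dependent stepsizes for a different, non-softmax update.

Closest to our work are two papers of Lattimore [11, 12]. For a uniform initial policy and a constant stepsize tuned to the gaps and the horizon, [12] proves
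$$
\mathrm{Reg}_T=O\!\left(K\ln K\cdot\max_a\Delta_a\cdot\Delta^{-2}\ln T\,\ln(KT)\right).
$$
In a diffusion approximation, [11] gives a lower bound for constant stepsizes, using two good arms and many poor ones. Our hard instance is a Bernoulli version of that one. The conservation of $\sum_a\theta_a$ and the potentials $e^{-\theta_a}$, which we also use, appear in [12].

### 1.2 Contributions and organization

We give a stepsize rule whose regret has leading term $O(K^2\Delta^{-1}\ln T)$. To our knowledge, this is the first logarithmic bound for Algorithm 1 that needs no information about the gap. Compared with [12], it saves a factor $\ln T$ and removes the need for a known horizon or a uniform start.

The price is an additive term of order $\Delta^{-(K-1)}$, which we prove unavoidable up to logarithms. We also identify $1-1/K$ as the exact worst-case regret exponent over all horizon-free stepsize rules. The lower bound holds in discrete time and allows unbounded, randomized and history-dependent stepsizes.

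Section 2 describes the rule, Section 3 states the results, and Section 4 lists open questions. Appendix A explains the exponent informally, and Appendices B–E contain the proofs.

## 2 AdaGB: A New Algorithm

Let $g_t=(1-\|\pi_t\|_2^2)^{1/2}$. This is the root mean square of $\|e_{A_t}-\pi_t\|_2$, so the direction $G_t/g_t$ has mean square norm at most one. We use $g_t$ where AdaGO uses the sampled gradient norm. Since $g_t$ is known before $A_t$ is drawn, the expected update remains a multiple of the true gradient.

> **Algorithm 2: AdaGB (adaptive gradient bandit)**
>
> Set $\eta=1/(24K)$, $\rho=1/(10K)$, $\epsilon_t=1/\ln(et)$ and $v_0=1$. For $t=1,2,\dots$:
> 1. Set $\pi_t=\pi(\theta_t)$ and $v_t^2=v_{t-1}^2+g_t^2$.
> 2. Set $w_t=\max\{\epsilon_t,\ \min\{1,\ t^{\rho}/v_t^2\}\}$ and $\alpha_t=\eta\,w_t\min\{g_t,\ t^{-1/2}\}$.
> 3. Draw $A_t\sim\pi_t$, observe $Y_t$, and set $G_t=Y_t(e_{A_t}-\pi_t)$.
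> 4. Set $\theta_{t+1}=\theta_t+\alpha_t\,G_t/g_t$.

This is Algorithm 1 with
$$
\eta_t=\alpha_t/g_t=\eta\,w_t\min\{1,(tg_t^2)^{-1/2}\}\le\eta. \tag{1}
$$

The clamp gives $\alpha_t^2\le\eta^2/t$. The floor $\epsilon_t$ guarantees progress at a finite total cost in squared length. The accumulator lifts $w_t$ to one when the policy has been nearly deterministic for most of its history. These longer steps yield logarithmic regret, and the analysis shows that they are rarely spent on a wrong arm.

## 3 Regret Analysis

The following assumptions are in force throughout.

**Assumption 3.1.** Rewards lie in $[0,1]$. Given the past and $A_t=a$, the reward $Y_t$ is drawn from a fixed distribution with mean $\mu_a$.

**Assumption 3.2.** The initial logits satisfy $\sum_a\theta_{1,a}=0$ and $\|\theta_1\|_\infty\le B$.

Centering the logits does not change the policy, and the uniform policy has $B=0$. The first theorem needs no gap. It is proved in Appendix C.

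**Theorem 3.3.** There is an absolute constant $C_0$ such that, on every instance and for all $t,T\ge1$, Algorithm 2 satisfies
$$
\big(\mathbb E\,r_t^{2K}\big)^{\frac1{2K}}\le C_0e^{2B}\left(\frac{\ln^2(et)}{t}\right)^{1/K},
\qquad
\mathrm{Reg}_T\le 2C_0e^{2B}\,T^{1-1/K}\ln^{2/K}(eT).
$$

The same algorithm has logarithmic regret whenever the best arm is unique. The proof is in Appendix D.

**Theorem 3.4.** If $\Delta>0$, then for all $T\ge1$, Algorithm 2 satisfies
$$
\mathrm{Reg}_T\le C_1\frac{K^2\ln(eT)}{\Delta}+C_2\frac{\ln^3(e/\Delta)}{\Delta^{K-1}},
$$
where $C_1$ is absolute and $C_2$ depends only on $K$ and $B$.

By the Lai–Robbins bound [16], no bandit algorithm improves on the order $\Delta^{-1}\ln T$ across all instances. The remaining terms are limits of Algorithm 1 itself, as we prove in Appendix E.

**Theorem 3.5.** Consider Algorithm 1 with arbitrary stepsizes $\eta_t\ge0$, each chosen before $A_t$ is drawn.

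(a) Suppose that some arm has initial probability at least $0.999$, and let $T\ge2$. There is an instance with gap
$$
\Delta=\frac{c_B}{T^{1/K}\ln(2T)},\qquad c_B=\frac1{168(B+1)e^{B+1}},
$$
on which every choice of stepsizes, even one depending on the instance and on $T$, has
$$
\mathrm{Reg}_T\ge\frac{c_B}{25}\cdot\frac{T^{1-1/K}}{\ln^2(2T)} .
$$

(b) Fix any initial logits, including the uniform ones. Fix any rule that computes $\eta_t$ from past observations and private randomness, without access to $T$. Then there is $c>0$ such that, for every sufficiently large $T$, some instance has $\mathrm{Reg}_T\ge c\,T^{1-1/K}/\ln^2T$.

Thus Theorem 3.3 is optimal up to logarithms. In terms of the gap, the bound in (a) has order $\Delta^{-(K-1)}/\ln^{K+1}(1/\Delta)$, at a horizon polynomial in $1/\Delta$. For $K\ge3$ this exceeds the first term of Theorem 3.4 as $\Delta\to0$, so the exponent in the second term cannot be lowered.

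There is no conflict with [12], whose bound needs both a uniform start and a stepsize tuned to the problem.

## 4 Conclusions and Future Work

Controlling squared step lengths in the manner of AdaGO gives softmax policy gradient logarithmic regret without tuning. The same rule attains the best worst-case exponent available to any horizon-free stepsize rule. In particular, with three or more arms, no such rule achieves $\sqrt T$ regret.

We have not optimized the constants, the logarithmic factors, or the factor $K^2$ in Theorem 3.4. Logarithmic regret without tuning remains open when several arms are optimal. It would also be useful to extend the lower bound to updates with a baseline, and the upper bounds to Markov decision processes.

## A Motivating Example: Two Good Arms and $K-2$ Poor Ones

This appendix is heuristic, and no proof relies on it. Let $x_a=e^{-\theta_a}$ and $Z=\sum_ae^{\theta_a}$. Run the exact gradient flow in time $\tau$, and change the clock by $ds=d\tau/Z$. Then $dx_a/ds=\Delta_a-r$, while $\prod_ax_a=1$.

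Take the means $(\frac12+\Delta,\frac12,0,\dots,0)$ and let arm 2 start ahead. The difference $x_1-x_2$ falls at speed $\Delta$, so arm 1 takes the lead only at $s\asymp1/\Delta$. Halfway there, $x_1\asymp1$ and each poor arm has $x_a\asymp1/\Delta$. The product constraint then forces $x_2\asymp\Delta^{K-2}$, so arm 1 has probability of order $\Delta^{K-2}$.

With noisy rewards, about $\Delta^{-2}$ pulls of arm 1 are needed for its advantage to outweigh the noise. These take $T\asymp\Delta^{-K}$ rounds and cost $\Delta T\asymp T^{1-1/K}$ in regret.

## B Useful Lemmas

Write $\mathbb E_t$ for expectation given everything determined before $A_t$ is drawn, including $\eta_t$. The coordinates of $G_t$ sum to zero, so $\sum_a\theta_{t,a}=0$ for all $t$. Direct computation gives
$$
\mathbb E_tG_t=f(\theta_t),\qquad f_a=\pi_a(r-\Delta_a)=-\partial_ar,\qquad \mathbb E_t\|G_t\|_2^2\le g_t^2 .
$$
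For a function $\Phi$ of the logits, let $\dot\Phi=\langle\nabla\Phi,f\rangle$. Define
$$
x_a=e^{-\theta_a},\qquad Z=\sum_ae^{\theta_a},\qquad m=\frac1K\sum_ax_a,\qquad q=1-\|\pi\|_2^2 ,
$$
and write $q_t=q(\theta_t)=g_t^2$. Finally, let $\varphi=1$ if $\pi_\star\le\frac12$, and $\varphi=2\sqrt{\pi_\star(1-\pi_\star)}$ otherwise. We assume that some $\Delta_a$ is positive, since otherwise the regret is zero.

**Lemma B.1.** Suppose that $\sum_a\theta_a=0$.

(a) We have $m\ge1$, $Z\le Km^{K-1}$, $qZ^2\le K^2m^{K-2}$ and $q\ge K^{-2}m^{-K}$. Moreover, $2\pi_\star(1-\pi_\star)\le q\le2(1-\pi_\star)$.

(b) We have $\dot r\le-\pi_\star^2r^2$, $\dot x_\star=-r/Z$, $\dot m\le1/Z$ and $\dot\varphi\le0$.

(c) If $\pi_\star>\frac12$, then $r\le q$, $\sqrt r\le\varphi$ and $x_\star\le\sqrt{2q}$. In all cases, $\varphi/Z\le q(1+x_\star)$.

*Proof.* (a) Since $\prod_ax_a=1$, the AM–GM inequality gives $m\ge1$. Let $E_j$ be the $j$th elementary symmetric polynomial of the $x_a$. Then $Z=E_{K-1}$ and $qZ^2=\sum_{a\ne b}e^{\theta_a+\theta_b}=2E_{K-2}$. Maclaurin's inequality $E_j\le\binom Kjm^j$ gives the two upper bounds. Next,
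$$
q\ge1-\max_a\pi_a\ge\min_a\pi_a=\frac1{Z\max_ax_a}\ge\frac1{K^2m^K}.
$$
The last claim follows from $\pi_\star^2\le\|\pi\|_2^2\le\pi_\star^2+(1-\pi_\star)^2$.

(b) We have $\dot r=-\|f\|_2^2\le-f_\star^2=-\pi_\star^2r^2$. Also $\dot x_a=-x_af_a=(\Delta_a-r)/Z$, which gives the next two claims. If $\pi_\star\ge\frac12$, then $f_\star-f_a=(\pi_\star-\pi_a)r+\pi_a\Delta_a\ge0$ for every $a$. Hence $\dot\pi_\star\ge0$ and $\dot\varphi\le0$. If $\pi_\star<\frac12$, then $\dot\varphi=0$.

(c) Let $\pi_\star>\frac12$. Then $r\le1-\pi_\star\le\min\{q,\varphi^2\}$. Also $\theta_\star>0$, and some other logit is at least $-\theta_\star/(K-1)\ge-\theta_\star$. Therefore $x_\star^2\le(1-\pi_\star)/\pi_\star\le2q$, and
$$
\varphi/Z=\varphi x_\star\pi_\star\le2\pi_\star(1-\pi_\star)\le q .
$$
If $\pi_\star\le\frac12$, then $\pi_\star\le q$ by (a), so $\varphi/Z=x_\star\pi_\star\le x_\star q$. ∎

A positive function $\Phi$ has *type* $(\beta,\kappa)$ if the following holds for all $\theta$ and all $h$ with $\|h\|_\infty\le1$. The function $\phi(u)=\ln\Phi(\theta+uh)$ has a locally Lipschitz derivative, $|\phi'|\le\beta$, and $\phi''\le\kappa$ almost everywhere.

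Our two potentials are
$$
\Psi_t=rH_t+2x_\star,\qquad F_t=\frac{\varphi m}{v_{t-1}^4}+\frac{1+x_\star}{v_{t-1}^2},
$$
where $H_t=(b_t+m^K)^{1/K}$ and $b_t=\eta^2\epsilon_t^2t$.

**Lemma B.2.** The function $r$ has type $(2,1)$, and both $\Psi_t$ and $F_t$ have type $(3,7K)$.

*Proof.* Types add under products and scale under positive powers. A positive linear combination of functions of type $(\beta,\kappa)$ has type $(\beta,\kappa+\beta^2)$. Indeed, its $\phi'$ is a weighted mean of the $\phi_i'$, and its $\phi''$ is the weighted mean of the $\phi_i''$ plus the weighted variance of the $\phi_i'$.

The functions $e^{\pm\theta_a}$ have type $(1,0)$. So does $1/Z$, because $\ln Z$ is convex. The rules above then give type $(1,1)$ for $m$, $(2,1)$ for $r$, $(1,K+1)$ for $H_t$, and $(3,K+11)$ for $\Psi_t$. Note that $K+11\le7K$.

For $\varphi$, let $\ell=\theta_\star-\ln\sum_{a\ne\star}e^{\theta_a}$. Along the lines considered, $|\ell'|\le2$ and $-1\le\ell''\le0$. We have $\ln\varphi=\chi(\ell)$ with $\chi(\ell)=-\ln\cosh(\max\{\ell,0\}/2)$. The function $\chi$ is concave, and its derivative is Lipschitz with values in $[-\frac12,0]$. Hence $\varphi$ has type $(1,1)$, and $F_t$ has type $(2,6)$. ∎

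The next lemma shows that noise affects the potentials only through the squared step length.

**Lemma B.3.** Run Algorithm 2, let $\Phi_t$ be either $\Psi_t$ or $F_t$, and let $2K\le p\le4K$. Then
$$
\mathbb E_t\big[\Phi_{t+1}(\theta_{t+1})^p\big]\le(1+12p^2\alpha_t^2)\,\Phi_t(\theta_t)^p .
$$

*Proof.* Functions without an argument are evaluated at $\theta_t$. We first show that
$$
\Phi_{t+1}+\eta_t\dot\Phi_{t+1}\le\Phi_t,\qquad \Phi_{t+1}\le e^{\eta/2}\Phi_t. \tag{2}
$$

Consider $\Psi$. By Lemma B.1(b), $\dot H_{t+1}=(m/H_{t+1})^{K-1}\dot m\le1/Z$, and so $\dot\Psi_{t+1}\le r/Z-2r/Z=-r/Z$. By (1), Lemma B.1(a) and $m\le H_t$,
$$
\frac{\eta_t}{Z}=\eta w_t\min\left\{\frac1Z,\frac1{\sqrt{tqZ^2}}\right\}
\ge\frac{\eta\epsilon_t}{KH_t^{K-1}}\min\left\{1,\sqrt{\frac{H_t^K}{t}}\right\}
\ge\frac{\eta^2\epsilon_t^2}{KH_t^{K-1}},
$$
where the last step uses $H_t^K\ge b_t$. Since $b_{t+1}-b_t\le\eta^2\epsilon_t^2$, concavity of $u\mapsto u^{1/K}$ gives $H_{t+1}-H_t\le\eta_t/Z$. This proves the first inequality in (2). The second follows from $H_{t+1}/H_t\le(1+\eta^2)^{1/K}$, which holds because $m\ge1$.

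Consider $F$. Clearly $F_{t+1}\le F_t$. Lemma B.1(b,c) gives $\dot F_{t+1}\le q_t(1+x_\star)/v_t^4$. The first inequality in (2) now follows from $\eta_t\le1$ and
$$
\frac{q_t}{v_t^4}\le\frac1{v_{t-1}^2}-\frac1{v_t^2}. \tag{3}
$$

Next let $h=\eta_tG_t$, so that $\|h\|_\infty\le\eta$ and $\mathbb E_t\|h\|_\infty^2\le\alpha_t^2$. Note that $p\eta\le\frac16$. By Lemma B.2 and (2), the second derivative of $u\mapsto\Phi_{t+1}(\theta_t+uh)^p$ on $[0,1]$ is at most
$$
(9p^2+7Kp)\|h\|_\infty^2\,e^{3p\eta}\,\Phi_{t+1}^p
\le12.5\,e^{7/12}p^2\|h\|_\infty^2\,\Phi_t^p\le24p^2\|h\|_\infty^2\,\Phi_t^p .
$$
Taylor's formula and (2) therefore give
$$
\mathbb E_t\big[\Phi_{t+1}(\theta_{t+1})^p\big]
\le\Phi_{t+1}^p+p\,\Phi_{t+1}^{p-1}(\Phi_t-\Phi_{t+1})+12p^2\alpha_t^2\,\Phi_t^p .
$$
By convexity of $u\mapsto u^p$, the first two terms sum to at most $\Phi_t^p$. ∎

Let $M_t=t^{2\rho}=t^{1/(5K)}$. Call round $t$ *quiet* if $v_t^2\le M_t$ and $q_t\le M_t/t$. Whether a round is quiet is known before $A_t$ is drawn.

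**Lemma B.4.** On every sample path of Algorithm 2, $\sum_{t\text{ not quiet}}\alpha_t^2\le7K\eta^2$.

*Proof.* By definition, $\alpha_t^2/\eta^2\le\epsilon_t^2/t+M_t/(tv_t^4)$. The first terms sum to at most $2$. If $q_t>M_t/t$, the second term is at most $q_t/v_t^4$, and these sum to at most $1$ by (3). If $v_t^2>M_t$, it is at most $t^{-1-1/(5K)}$, and these sum to at most $1+5K$. The total is at most $4+5K\le7K$. ∎

## C Proof of Theorem 3.3

Abbreviate $\Psi_t(\theta_t)$ and $F_t(\theta_t)$ by $\Psi_t$ and $F_t$. Both $\Psi_1$ and $F_1$ are at most $\Gamma=4e^B$.

**Step 1: a preliminary moment bound.** For $p=4K$ we have $12p^2\alpha_t^2\le1/(3t)$. Iterating Lemma B.3 gives
$$
\max\big\{\|\Psi_t\|_{L^{4K}},\ \|F_t\|_{L^{4K}}\big\}\le\Gamma\,(et)^{1/(12K)}. \tag{4}
$$

**Step 2: quiet rounds.** Suppose that round $t$ is quiet. Then $\varphi m\le M_t^2F_t$.

If $\pi_{t,\star}\le\frac12$, then $\varphi=1$, and Lemma B.1(a) gives $m^K\ge t/(K^2M_t)$. Since $M_t^{2K+1}\le\sqrt t$, it follows that $F_t^K\ge\sqrt t/K^2$. As $K^{2/K}\le3$, we obtain
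$$
1\le3\,t^{-1/(2K)}F_t .
$$

If $\pi_{t,\star}>\frac12$, then Lemma B.1(c) and $H_t\le\sqrt t+m$ give
$$
\Psi_t\le q_t\sqrt t+\sqrt{q_t}\,\varphi m+3\sqrt{q_t}
\le\frac{M_t^{5/2}}{\sqrt t}(4+F_t)\le t^{-1/(2K)}(4+F_t).
$$

In both cases,
$$
\Psi_t\mathbf 1\{t\text{ quiet}\}\le t^{-1/(2K)}(4+F_t+3F_t\Psi_t).
$$
By (4) and the Cauchy–Schwarz inequality, the right side has $L^{2K}$ norm at most $4\Gamma^2t^{-1/(2K)}(et)^{1/(6K)}\le5\Gamma^2t^{-1/(3K)}$. Hence
$$
\mathbb E\big[\Psi_t^{2K}\mathbf 1\{t\text{ quiet}\}\big]\le(5\Gamma^2)^{2K}\,t^{-2/3}. \tag{5}
$$

**Step 3: a uniform moment bound.** Let $p=2K$, so that $12p^2\eta^2=\frac1{12}$. Define
$$
D_t=\exp\Big(-12p^2\sum_{s\le t,\ s\text{ not quiet}}\alpha_s^2\Big),\qquad D_0=1.
$$
This quantity is known before $A_t$ is drawn, and $e^{-K}\le D_t\le1$ by Lemma B.4. Lemma B.3 gives
$$
\mathbb E_t\big[D_t\Psi_{t+1}^p\big]\le D_{t-1}\Psi_t^p+\frac1{12t}\Psi_t^p\mathbf 1\{t\text{ quiet}\}.
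$$
Summing and using (5),
$$
e^{-K}\,\mathbb E\,\Psi_t^p\le\Gamma^p+\frac{(5\Gamma^2)^p}{12}\sum_{s\ge1}s^{-5/3}\le(5\Gamma^2)^p .
$$
Thus $\|\Psi_t\|_{L^{2K}}\le9\Gamma^2$ for all $t$.

Finally, $r_t\le b_t^{-1/K}\Psi_t$ and $\eta^{-2/K}=(24K)^{2/K}\le48$. This proves the first bound. The second follows from $\sum_{t\le T}t^{-1/K}\le2T^{1-1/K}$. ∎

## D Proof of Theorem 3.4

Let $L=\ln(e/\Delta)$ and $R=288/(\eta^2\Delta)$. In this appendix, $C$ denotes constants depending only on $K$ and $B$.

**Step 1: a recursion.** Since $r$ has type $(2,1)$, Taylor's formula and Lemma B.1(b) give
$$
\mathbb E_tr_{t+1}\le(1+3\alpha_t^2)r_t-\eta_t\pi_{t,\star}^2r_t^2\le(1+1/t)r_t-\eta_t\pi_{t,\star}^2r_t^2. \tag{6}
$$
We always have $1-\pi_{t,\star}\le r_t/\Delta$, and hence $q_t\le2r_t/\Delta$. If $R/(tw_t^2)\le r_t\le\Delta/2$, then $\pi_{t,\star}\ge\frac12$, and (1) yields
$$
\eta_t\pi_{t,\star}^2r_t\ge\frac{\eta w_t}4\min\left\{r_t,\sqrt{\frac{r_t\Delta}{2t}}\right\}\ge\frac3t .
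$$
Consequently,
$$
\eta_t\pi_{t,\star}^2r_t^2\ge\frac3t\left(r_t-\frac R{tw_t^2}-r_t\mathbf 1\{r_t>\Delta/2\}\right)
$$
for every value of $r_t$, because the right side is nonpositive in the remaining cases.

Insert this in (6), multiply by $t$, take expectations and sum. The terms $t\,\mathbb Er_{t+1}-(t-1)\mathbb Er_t$ telescope to a nonnegative number, so
$$
\mathrm{Reg}_T\le3R\sum_{t=1}^T\frac{\mathbb E\,w_t^{-2}}t+3\sum_{t\ge1}\mathbb E\big[r_t\mathbf 1\{r_t>\Delta/2\}\big]. \tag{7}
$$

**Step 2: the second sum.** By Theorem 3.3, its $t$th term is at most
$$
C\min\left\{\Big(\frac{\ln^2(et)}t\Big)^{1/K},\ \frac{\ln^4(et)}{\Delta^{2K-1}t^2}\right\}.
$$
Use the first bound up to $t_0=\lceil\Delta^{-K}L^2\rceil$ and the second afterwards. Since $\ln(et_0)\le CL$, the sum is at most
$$
C\,t_0^{1-1/K}L^{2/K}+\frac{CL^4}{\Delta^{2K-1}t_0}\le\frac{CL^2}{\Delta^{K-1}}. \tag{8}
$$

**Step 3: the first sum.** Using only $w_t\ge\epsilon_t$, inequalities (7) and (8) give $\mathrm{Reg}_t\le C\Delta^{-(K-1)}L^2\ln^3(et)$. Since $L\le1/\Delta$,
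$$
\mathbb E\,v_t^2\le1+\frac2\Delta\mathrm{Reg}_t\le C\Delta^{-K-2}\ln^3(et).
$$
Now $w_t=1$ unless $v_t^2>t^\rho$. By Markov's inequality,
$$
\mathbb E\,w_t^{-2}\le1+\ln^2(et)\min\big\{1,\ C\Delta^{-K-2}t^{-\rho}\ln^3(et)\big\}.
$$
Let $t_1=\Delta^{-2(K+2)/\rho}$, so that $\Delta^{-K-2}\le t^{\rho/2}$ for $t>t_1$. Splitting the sum at $t_1$ gives
$$
\sum_{t=1}^T\frac{\mathbb E\,w_t^{-2}}t\le\ln(eT)+\ln^3(et_1)+C\sum_{t\ge1}\frac{\ln^5(et)}{t^{1+\rho/2}}\le\ln(eT)+CL^3 .
$$
Substitute this and (8) into (7). Since $3R$ is an absolute constant times $K^2/\Delta$, the theorem follows. ∎

## E Proof of Theorem 3.5

### Part (a)

Label the arms so that arm 2 has initial probability at least $0.999$. Arms 1 and 2 give Bernoulli rewards with means $\frac12+\Delta$ and $\frac12$. All other arms give reward zero. Note that $\Delta\le\frac14$. Let $\Lambda=\ln(2T)\ge1$, and define
$$
p_t=\pi_{t,1},\qquad P_t=\sum_{a\ge3}\pi_{t,a},\qquad y_t=\sum_{a\ge3}(\theta_{t,a}-\theta_{1,a}),\qquad \xi_t=1+\theta_{1,1}-\theta_{t,1}.
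$$
Empty sums are zero and empty products are one.

Only two outcomes move the logits:

- If $(A_t,Y_t)=(1,1)$, then $\xi_t$ decreases by $\eta_t(1-p_t)$.
- If $(A_t,Y_t)=(2,1)$, then $\xi_t$ increases by $\eta_tp_t$.

In both cases, each logit with $a\ge3$ decreases by $\eta_t\pi_{t,a}$. In particular, $y_t$ is nonincreasing, with $y_1=0$.

The logits sum to zero, so $\theta_{t,2}=\theta_{1,2}-1+\xi_t-y_t$. Since $e^2/999<0.01$, it follows that
$$
p_t\le e^{\theta_{t,1}-\theta_{t,2}}\le0.01\,e^{y_t-2\xi_t},\qquad\text{and}\qquad \xi_t>0\ \Longrightarrow\ \pi_{t,2}\ge0.99. \tag{9}
$$
For the implication, note that when $\xi_t>0$, no difference $\theta_{t,a}-\theta_{t,2}$ has grown by more than $2$. In that case the outcome $(2,1)$ has probability at least $\frac13$.

Let $\nu$ be the first $t$ at which $\xi_t\le0$, or $\xi_t\ge\Lambda$, or $\eta_tp_t\ge\Lambda$, or $t=T$. With $\xi^+=\max\{\xi,0\}$, we have $\xi_\nu^+\le2\Lambda$.

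Call round $t$ *short* if $t<\nu$ and $\eta_t\le4\xi_t$. Write $\mathcal S[u]=\mathbb E\sum_{t\text{ short}}u_t$, and set
$$
S=\mathcal S\big[\eta_tp_t(\Delta+P_t)\big].
$$
This is finite, because $\eta_t\le4\Lambda$ in short rounds. We will show that $S\le\frac12$, and deduce that $\xi_t$ stays positive with probability of order $1/\Lambda$.

**Step 1: drift and variance.** For $t<\nu$, let $\delta_t=\xi_{t+1}^+-\xi_t$. In a short round,
$$
\mathbb E_t\delta_t\ge-\eta_tp_tr_t\ge-\eta_tp_t(\Delta+P_t),
$$
$$
\mathbb E_t\delta_t^2\ge\frac{p_t}2\min\{\xi_t,\eta_t(1-p_t)\}^2\ge\frac{\eta_t^2p_t}{32}.
$$
In any other round before $\nu$, we have $\mathbb E_t\delta_t\ge\eta_tp_t/3-p_t\xi_t\ge0$. Summing $\delta_t$ over $t<\nu$ gives
$$
\mathbb E\,\xi_\nu^+\ge1-S. \tag{10}
$$
Summing $(\xi_{t+1}^+)^2-\xi_t^2=2\xi_t\delta_t+\delta_t^2$ in the same way gives
$$
\mathcal S[\eta_t^2p_t]\le32(4\Lambda^2+2\Lambda S)\le128\Lambda^2(1+S). \tag{11}
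$$

**Step 2: the poor arms.** Fix $a\ge3$. Its logit never increases, and it falls by at most $4\Lambda\pi_{t,a}$ in a short round.

The short rounds that start with $\theta_{t,a}\ge-\Lambda$ lower it by at most $B+5\Lambda$ in total. In the other short rounds, $\pi_{t,a}\le e^{\theta_{t,a}}\le1/(2T)$, so together they lower it by at most $2\Lambda$. The expected decrease in a short round is at least $\eta_t\pi_{t,a}/3$. Hence
$$
\mathcal S[\eta_t\pi_{t,a}]\le3(B+7\Lambda)\le21(B+1)\Lambda. \tag{12}
$$

In a short round we also have
$$
\eta_tP_t\le(1+4\xi_t)\min\{\eta_tP_t,1\}\le4e^{2\xi_t}\big(1-e^{-\eta_tP_t}\big).
$$
Together with (9), this gives
$$
\eta_tp_tP_t\le0.04\,e^{y_t}\big(1-e^{-\eta_tP_t}\big)\le0.12\,\mathbb E_t\big[e^{y_t}-e^{y_{t+1}}\big].
$$
The differences $e^{y_t}-e^{y_{t+1}}$ are nonnegative and sum to at most one. Therefore
$$
\mathcal S[\eta_tp_tP_t]\le\tfrac18. \tag{13}
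$$

**Step 3: the product constraint.** Since the logits sum to zero, $p_t^K=e^{K\theta_{t,1}}\prod_a\pi_{t,a}$. Before $\nu$ we have $\theta_{t,1}\le B+1$, and so
$$
\eta_tp_t\le e^{B+1}\Big(1\cdot\eta_t^2p_t\cdot\prod_{a\ge3}\eta_t\pi_{t,a}\Big)^{1/K}.
$$
Apply Hölder's inequality for $\mathcal S$ to these $K$ factors. Using $\mathcal S[1]\le T$, (11), (12) and $128\le21^2$, we obtain
$$
\mathcal S[\eta_tp_t]\le21(B+1)e^{B+1}\,T^{1/K}\Lambda\,(1+S)=\frac{1+S}{8\Delta}.
$$
With (13), this gives $S\le(1+S)/8+1/8$, and hence $S\le\frac27$.

**Step 4: conclusion.** By (10) and $\xi_\nu^+\le2\Lambda$, the event $\{\xi_\nu>0\}$ has probability at least $1/(4\Lambda)$. On this event, either $\nu=T$, or $\xi_\nu\ge\Lambda$, or $\eta_\nu p_\nu\ge\Lambda$. In the last case, $\xi_{\nu+1}\ge\Lambda$ with conditional probability at least $\frac13$.

Once $\xi_t\ge\Lambda$, this remains true until arm 1 is pulled, and meanwhile $p_t\le1/(2T)$ by (9). So with conditional probability at least $\frac12$, arm 1 is not pulled again by round $T$.

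Altogether, with probability at least $1/(24\Lambda)$, we have $\xi_t>0$ for every $t\le T$. In that case $r_t\ge0.99\Delta$ in every round, by (9). Therefore $\mathrm{Reg}_T\ge\Delta T/(25\Lambda)$, which is the claim.

### Part (b)

Run the rule on a reference instance with Bernoulli means $(\frac12,\frac34,0,\dots,0)$. If $\pi_{t,2}<0.999$ almost surely for every $t$, then the regret on this instance is linear and we are done.

Otherwise, there are $t_0$ and $B'$ such that the event
$$
\mathcal E=\{\pi_{t_0,2}\ge0.999,\ \|\theta_{t_0}\|_\infty\le B'\}
$$
has probability $\omega>0$. None of $t_0$, $B'$ and $\omega$ depends on $T$.

For $T>t_0$, take the instance of part (a) with bound $B'$ and horizon $T'=T-t_0+1$. Under this instance, each of the two reward values of arms 1 and 2 has probability at least $\frac14$, and the other arms are unchanged. The rule is the same function of the observations on both instances, so $\mathcal E$ now has probability at least $4^{-t_0}\omega$.

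Condition on the history before round $t_0$ and apply part (a) on $\mathcal E$. This gives
$$
\mathrm{Reg}_T\ge4^{-t_0}\omega\cdot\frac{c_{B'}}{25}\cdot\frac{(T')^{1-1/K}}{\ln^2(2T')},
$$
which proves the claim for all sufficiently large $T$. ∎
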